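# A short proof of the dominance properties for the single machine weighted mean squared deviation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira and Vásquez (2017) gave a list of local and global dominance properties for the single machine problem of minimizing the weighted squared deviation of the completion times from a common due date. This paper gives a short, self-contained proof of the whole list. The only schedules excepted are ties, in which the two jobs are adjacent, start at an endpoint of the stated interval and cost the same in either order. Examples show that this exception is necessary. The proof compares a schedule with an average of two of its rearrangements, once with the weights as coefficients and once with the processing times.

*Keywords:* Scheduling; Single machine; Common due date; Dominance properties

## 1. Introduction

An instance of the weighted mean squared deviation problem (WMSDP) consists of a due date $d\ge 0$ and a finite set $\mathcal J$ of jobs, with processing times $p_j>0$ and weights $w_j>0$. A schedule runs the jobs on one machine, one at a time, without preemption and not before time 0. The aim is to minimize $\sum_{j\in\mathcal J} w_jf(C_j)$, where $C_j$ is the completion time of job $j$ and $f(t)=(t-d)^2$.

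Exact methods for the problem benefit from rules that forbid one of the two orders of a pair of jobs. A *local* rule concerns adjacent jobs and follows from an interchange. A *global* rule allows any block of jobs between the pair. It is harder to prove, because the interchange also displaces the block. The main theoretical result of Pereira and Vásquez (2017), their Corollary 1, gives rules of both kinds on each side of the due date.

**Contributions of this work.** We derive that corollary from two short computations.

1. An identity among three rearrangements (Lemma 1) shows that a local preference for the lighter job is also a global one. The identity does not use monotonicity of $f$, so it serves on both sides of the due date. Together with a plain interchange, it gives every global rule but one.
2. The remaining rule says that, after the due date, a longer job with at least the same ratio $w/p$ goes first. This is the difficult part of the known proof. We choose an average in which the intermediate block enters only through its total length and total weight (Lemma 2). The first step already supplies the required bound on that weight.

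No earlier result is assumed. The printed corollary needs a correction for ties at interval endpoints, which we state and justify in Section 2.2.

**Related work.** After the due date, the WMSDP behaves like $1||\sum w_jC_j^2$. For that problem, Szwarc, Posner, and Liu (1988) studied the critical time at which the better order of two adjacent jobs changes. Sen, Dileepan, and Ruparel (1990) showed that a heavier job that is not longer goes first. Höhn and Jacobs (2012) proved a conjecture of Mondal and Sen (2000), which contains Property 3 below apart from the case of equal ratios. They also showed that a job goes first if its ratio is more than twice that of the other job. We reprove the cases of these rules that we need. The last three attributions follow Bansal, Dürr, Thang, and Vásquez (2017); we have not examined the original proofs of Höhn and Jacobs.

The only complete derivation of the WMSDP rules known to us is that of Pereira and Vásquez (2017). It gives two exchange arguments before the due date, and imports Theorems 1 and 2 of Bansal et al. (2017) after it. Our Lemma 1 is closest to the proof of that Theorem 1, which considers the same rearrangements. That proof multiplies by an extreme value of a quotient of differences of $f$, whereas using the weights gives an exact identity.

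The proof of that Theorem 2 takes one inequality for each prefix of the intermediate block and combines them with telescoping multipliers. It needs one monotonicity result for the signs of the multipliers and another to bound the resulting sum. Our argument needs none of these steps. In exchange, it is specific to the quadratic penalty of the WMSDP, while their theorem covers $t^\beta$ for all $\beta\ge1$.

**Outline of the paper.** Section 2.1 removes idle time and carries out the two computations. Section 2.2 deduces the dominance properties, and Section 3 concludes.

## 2. Structural and dominance properties

### 2.1. Structural properties

We start with a standard observation, which is also Property 1 of Pereira and Vásquez (2017).

**Property 1.** *An optimal schedule has no idle time between consecutive jobs.*

**Proof.** Suppose there is a gap between a job $h$ and its successor $k$. If $C_h<d$, delaying $h$ slightly lowers the cost. Otherwise $C_k>d$, and advancing $k$ slightly lowers it. □

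A *segment* is a run of consecutive jobs without idle time. Rearranging a segment while keeping its starting time leaves all other jobs unaffected. In an optimal schedule, therefore, no segment has a cheaper rearrangement.

Fix a starting time $t$, two jobs $i,j$, and a possibly empty sequence $B$ of other jobs, with total length $p(B)$ and total weight $w(B)$. We use the following notation.

- $F(X)$ is the cost of an arrangement $X$ of these jobs started at $t$.
- $T=t+p_i+p_j+p(B)$ is the time at which every such arrangement ends.
- $t_h$, for $h\in B$, is the completion time of $h$ when $B$ itself starts at $t$.
- $\rho_k=w_k/p_k$ is the ratio of a job $k$.

For an adjacent pair started at time $s$, the cost of $ij$ minus the cost of $ji$ is

$$\Delta_{ij}(s)=w_if(s+p_i)-w_jf(s+p_j)-(w_i-w_j)f(s+p_i+p_j). \tag{1}$$

Thus $\Delta_{ji}=-\Delta_{ij}$. Since $f(x)-f(y)=(x-y)(x+y-2d)$, this function is affine:

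$$\Delta_{ij}(s)=p_ip_j\Big[\rho_j\big(2(s-d)+p_i+2p_j\big)-\rho_i\big(2(s-d)+2p_i+p_j\big)\Big]. \tag{2}$$

**Lemma 1.** *For all $t$, $i$, $j$ and $B$,*

$$w_iF(iBj)-w_jF(jBi)-(w_i-w_j)F(jiB)=w_i\Delta_{ij}(t)+\sum_{h\in B}w_h\Delta_{ij}(t_h). \tag{3}$$

**Proof.** In the three arrangements, a job $h\in B$ completes at $t_h+p_i$, $t_h+p_j$ and $t_h+p_i+p_j$. By (1), it contributes $w_h\Delta_{ij}(t_h)$ to the left-hand side. Jobs $i$ and $j$ contribute

$$w_i\big[w_if(t+p_i)-w_jf(T)-(w_i-w_j)f(t+p_i+p_j)\big]\quad\text{and}\quad w_iw_j\big[f(T)-f(t+p_j)\big],$$

which add up to $w_i\Delta_{ij}(t)$. □

**Lemma 2.** *Let $t\ge d$, $p_i>p_j$ and $\rho_i\ge\rho_j$, and put $\kappa=p_ip_j(p_i-p_j)$. Then*

$$p_iF(jBi)-p_jF(iBj)-(p_i-p_j)F(Bij)\ \ge\ \kappa\big[\rho_j\big(2p(B)+p_i\big)-w(B)\big]. \tag{4}$$

**Proof.** A job $h\in B$ contributes

$$w_h\big[p_if(t_h+p_j)-p_jf(t_h+p_i)-(p_i-p_j)f(t_h)\big]=-\kappa w_h$$

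to the left-hand side, as all terms involving $t_h-d$ cancel. Job $j$ contributes $-\rho_jp_ip_j[f(T)-f(t+p_j)]$, and job $i$ contributes

$$\rho_ip_i\Big(p_j\big[f(T)-f(t+p_i)\big]+(p_i-p_j)\big[f(T)-f(T-p_j)\big]\Big).$$

Both square brackets here are non-negative because $t\ge d$, so replacing $\rho_i$ by $\rho_j$ gives a lower bound. Jobs $i$ and $j$ together therefore contribute at least

$$\begin{aligned}
&\rho_jp_i\Big((p_i-p_j)\big[f(T)-f(T-p_j)\big]-p_j\big[f(t+p_i)-f(t+p_j)\big]\Big)\\
&\qquad=\kappa\rho_j\big[(2T-p_j)-(2t+p_i+p_j)\big]=\kappa\rho_j\big(2p(B)+p_i\big).\qquad\square
\end{aligned}$$

### 2.2. Dominance properties

We use the two relations of Pereira and Vásquez (2017). For a time interval $I$:

- $i\prec_{\ell I}j$ (*local dominance*) means that no optimal schedule has $j$ starting in $I$ and immediately followed by $i$.
- $i\prec_{gI}j$ (*global dominance*) means that no optimal schedule has $C_j-p_j\le C_i-p_i-p_j$ with both values in $I$.

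By Property 1, global dominance says that no optimal schedule has a segment $jBi$ whose starting time $t$ satisfies $[t,t+p(B)]\subseteq I$.

**Property 2.** *Let $iBj$ be a segment of an optimal schedule, starting at time $t$. Assume either that $w_i\ge w_j$, or that $t\ge d$ and $p_i\ge p_j$. If $\Delta_{ij}\ge0$ on $[t,t+p(B)]$, then $\Delta_{ij}(t)=\Delta_{ij}(t+p(B))=0$.*

**Proof.** The second assumption implies the first. Indeed, let $t\ge d$, $p_i\ge p_j$ and $w_i<w_j$. Interchanging $i$ and $j$ delays no job of $B$, and $f$ is increasing on $[d,\infty)$. Hence

$$F(iBj)-F(jBi)\ge(w_j-w_i)\big[f(T)-f(t+p_i)\big]>0,$$

contrary to optimality.

So $w_i\ge w_j$, and optimality makes the left-hand side of (3) non-positive. All terms on its right-hand side are non-negative, so they all vanish. If $B$ is not empty, its last job $h$ has $t_h=t+p(B)$. □

**Property 3.** *If $p_i>p_j$ and $\rho_i\ge\rho_j$, then $i\prec_{g[d,\infty)}j$.*

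**Proof.** Suppose an optimal schedule has a segment $jBi$ starting at $t\ge d$. We may take $i$ to be the first job after $j$ with $p_i>p_j$ and $\rho_i\ge\rho_j$.

We claim that $\rho_h<2\rho_j$ for every $h\in B$. If $p_h>p_j$, this follows from the choice of $i$. If $p_h\le p_j$ and $\rho_h\ge2\rho_j$, then (2) gives

$$\Delta_{jh}(s)\ge p_jp_h\rho_j\big(2(s-d)+3p_h\big)>0\qquad\text{for all }s\ge d,$$

which contradicts Property 2 for the segment from $j$ to $h$.

It follows that $w(B)\le2\rho_jp(B)$, so the right-hand side of (4) is positive. Then $iBj$ or $Bij$ is cheaper than $jBi$, a contradiction. □

It remains to read off the sign of the affine function $\Delta_{ij}$. Pereira and Vásquez (2017) express their thresholds through

$$\phi_{ij}(s)=\frac{f(s+p_i+p_j)-f(s+p_j)}{f(s+p_i+p_j)-f(s+p_i)}=\frac{p_i}{p_j}\cdot\frac{2(s-d)+p_i+2p_j}{2(s-d)+2p_i+p_j}.$$

Call a schedule a *tie* if $i$ and $j$ are adjacent and the pair starts at a zero of $\Delta_{ij}$. A relation marked † holds with ties excepted.

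**Corollary 1 (the dominance properties).** *Let $p_i>p_j$, and put $r=w_i/w_j$ and $\bar d=d-p_i-p_j$.*

*After the due date:*

- *(a) If $r\ge p_i/p_j$, then $i\prec_{g[d,\infty)}j$.*
- *(b) If $r<\phi_{ij}(d)$, then $j\prec_{g[d,\infty)}i$.*
- *(c) Otherwise, there is a unique $t^\ast\ge d$ with $\phi_{ij}(t^\ast)=r$, and we have $i\prec_{\ell[d,t^\ast)}j$ and $j\prec^\dagger_{g[t^\ast,\infty)}i$.*

*Before the due date, provided that $\bar d\ge0$:*

- *(d) If $r\ge(p_i/p_j)^2$, then $j\prec^\dagger_{g[0,\bar d]}i$.*
- *(e) If $r\le1$, then $i\prec_{g[0,\bar d]}j$.*
- *(f) If $r\le\phi_{ij}(0)$, then $i\prec^\dagger_{\ell[0,\bar d]}j$.*
- *(g) Otherwise, there is a unique $t^\ast\in(0,\bar d)$ with $\phi_{ij}(t^\ast)=r$, and we have $j\prec^\dagger_{g[0,t^\ast]}i$ and $i\prec_{\ell(t^\ast,\bar d]}j$.*

*Ties can arise only at $t^\ast$ in (c) and (g), at $\bar d$ when equality holds in (d), and at $0$ when equality holds in (f).*

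**Proof.** Write $\Delta=\Delta_{ij}$. By (2), the slope of $\Delta$ has the sign of $p_i/p_j-r$, and $\Delta(\bar d)=w_ip_j^2-w_jp_i^2$ has the sign of $r-(p_i/p_j)^2$. These cannot both vanish, so $\Delta$ has at most one zero. The conclusion of Property 2 thus forces $B$ to be empty and the schedule to be a tie. Moreover, for $s\ge d$ or $s\le\bar d$,

$$\Delta(s)=w_jp_j\big(2(s-d)+2p_i+p_j\big)\big(\phi_{ij}(s)-r\big).$$

So $\Delta(s)$ has the sign of $\phi_{ij}(s)-r$ for $s\ge d$, and the opposite sign for $s\le\bar d$. Finally, $i$ locally dominates $j$ wherever $\Delta<0$.

(a) This is Property 3.

(b) Here $r<\phi_{ij}(d)<p_i/p_j$, so $\Delta$ is increasing and $\Delta(d)>0$. Apply Property 2.

(c) Here $\Delta$ is increasing and $\Delta(d)\le0$. It has a zero $t^\ast\ge d$, and is negative before it and positive after it. Apply Property 2 on $[t^\ast,\infty)$.

(d) Here $\Delta$ is decreasing, $\Delta(\bar d)\ge0$ and $w_i>w_j$. Apply Property 2.

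(e) Here $\Delta$ is increasing and $\Delta(\bar d)<0$, so $\Delta_{ji}>0$ on $[0,\bar d]$. Since $w_j\ge w_i$, Property 2 applies with $i$ and $j$ interchanged.

(f) Here $\Delta(0)\le0$, which suffices if $\bar d=0$. If $\bar d>0$, the hypothesis of (d) fails, since it would give $\Delta(0)>0$. Hence $\Delta(\bar d)<0$, and $\Delta<0$ on $(0,\bar d]$.

(g) Here $\Delta(0)>0>\Delta(\bar d)$ and $w_i>w_j$. So $\Delta$ has a zero $t^\ast\in(0,\bar d)$, and is positive before it and negative after it. Apply Property 2 on $[0,t^\ast]$.

In each case, the signs just found confine a zero of $\Delta$ in the relevant interval to the place stated. □

**Remark 1 (boundary cases).** The statement differs from the printed one in two respects. First, the printed version puts $r=p_i/p_j$ under (c), although no finite $t^\ast$ exists for this value. Case (a) gives the stronger, global conclusion for it.

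Second, the printed version does not except ties, and none of the four exceptions can be dropped. In the following examples, jobs are written as $(p,w)$.

- For (c), take $d=1$, $i=(2,8)$, $j=(1,5)$ and $k=(1,100)$, so that $t^\ast=1$. An optimal schedule starts with $k$ at time 0, and both $kij$ and $kji$ cost 77.

In the next two examples, add a job $(L,1)$ with $L$ large. It must come last, since otherwise the cost is at least $2L^2-O(L)$ rather than $L^2+O(1)$. The cost then increases with the starting time, so an optimal schedule starts at 0. The costs below omit this job.

- For (d) and (f), take $d=3$, $i=(2,4)$ and $j=(1,1)$, so that $\bar d=0$ and $r=\phi_{ij}(0)=4$. Both $ij$ and $ji$ cost 4.
- For (g), take $d=5$, $i=(2,8)$, $j=(1,3)$, $h=(1,1)$ and $k=(1,100)$, so that $t^\ast=1$. Both $hijk$ and $hjik$ cost 51, and every other order costs at least 65.

**Remark 2 (the local-to-global implications).** Properties 8–11 of Pereira and Vásquez (2017) also follow, with local dominance of $i$ over $j$ read as $\Delta_{ji}>0$, as in their Eqs. (7) and (8). Their Properties 8 and 11 are cases of Property 2. So is their Property 10, because $p_i\le p_j$, $s\le\bar d$ and $\Delta_{ji}(s)>0$ force $w_j>w_i$. Their Property 9 follows from Property 2 when $p_i\le p_j$. When $p_i>p_j$ it follows from Property 3, since $\Delta_{ji}>0$ on $[d,\infty)$ requires a non-negative slope, that is, $\rho_i\ge\rho_j$.

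## 3. Conclusions

The dominance properties of the WMSDP follow from the two comparisons (3) and (4) and from the sign of one affine function. In the first comparison, each intermediate job contributes a multiple of the cost of an adjacent interchange. In the second, its contribution does not depend on its position.

The first comparison also applies to segments that contain the due date, which Corollary 1 does not cover. By Property 2, if $w_i\ge w_j$ and $\Delta_{ij}>0$ on an interval $I$, then $j\prec_{gI}i$, wherever $I$ lies.
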